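\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{opt}[theorem]{Optimization Problem}
\newenvironment{pf}{\par\noindent\textbf{Proof:}}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Weber Problem with Random Demand and Backorders:\\
Insensitive Bounds for Semi-Open Logistic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fleet of $N$ trucks which supplies warehouses from one center. Orders arrive in Poisson streams and are backordered when no truck is free. Loading and unloading take place at exponential multi-server stations. Travel times are independent, with arbitrary distributions of finite mean. The system is a semi-open queueing network, for which no product form is available. Our main results are:
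(i) In every such network, under arbitrary Markovian routing and with no overloaded station, the backorder probability $\alpha$ satisfies $P\le\alpha\le 6P\ln(e/P)$. Here $P$ is the product form probability that an unlimited fleet has at least $N$ trucks in use.
(ii) For every fleet size, the weighted Weber point minimizes $\alpha$ up to this logarithmic factor.
(iii) For a target $\alpha\le\eps<1/2$, we compute a sufficient fleet at the Weber point. Its reserve of trucks is optimal over all locations, up to rounding and a factor which depends only on $\eps$ and tends to $1$ as $\eps\to0$.
Whether the logarithm in (i) and (ii) can be removed remains open.
\end{abstract}
\underline{Keywords}: Weber problem, semi-open queueing network, backordering, service level, fleet size, insensitivity, stochastic comparison.

\section{Introduction}\label{sect:intro}
We consider the joint choice of a center's location and of the size of its truck fleet when loading and unloading stations are congested. Lange and Daduna \cite{LD} showed that the two decisions separate if the aim is throughput. The center belongs at the classical Weber point, and the fleet is then the smallest one whose throughput covers the mean demand. Their trucks never wait for work, so the system is a closed network with a product form distribution.

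A fleet that just covers the mean demand gives poor service if orders arrive at random. A planner needs to know how many more trucks keep the fraction of backordered demands below a target, and whether the Weber point is still the right place for them. Backordering is mentioned in \cite{LD}, but the stream of orders is not modeled.

Including this stream turns the closed network into a \emph{semi-open} one, and both tools of \cite{LD} are lost. There is no product form, and performance depends on the travel times through more than their mean. Even without congestion at the stations, the system is an $M/G/N$ queue. Semi-open networks are therefore usually evaluated by approximations.

We show that the product form still determines the backorder probability up to a logarithmic factor, uniformly in all data of the network. For Poisson demand, exponential stations with increasing concave service rates, and general travel times, our contributions are:\\
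\textbf{(i)} computable lower and upper bounds for the backorder probability of a semi-open network with arbitrary routing, which involve travel only through its mean duration per trip;\\
\textbf{(ii)} a proof that the Weber point minimizes both bounds, and hence is optimal up to the gap between them;\\
\textbf{(iii)} a fleet size with a guaranteed service level, whose reserve is asymptotically optimal as the target becomes strict;\\
\textbf{(iv)} a worst-case error bound for the backorder probability predicted by the aggregation method of Avi-Itzhak and Heyman \cite{AH}.

The main step compares backordering at demand rate $\lambda$ with lost sales at a slightly higher rate $\Lambda$. The lost-sales network does have a product form, and its surplus arrivals can be used to work off the backlog.

\textbf{Structure of the paper.}
Section \ref{sect:lit} discusses earlier work and Section \ref{sect:problem} describes the problem. Section \ref{sect:model} contains the model, the theorems, and an algorithm for the fleet size. An example and consequences for planning follow in Section \ref{sect:num}, and open questions in Section \ref{sect:concl}. Known facts are collected in Appendix \ref{app:pre} and the proofs are in Appendix \ref{app:proofs}.

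\textbf{Conventions:} $\N=\{0,1,2,\dots\}$. The words increasing and decreasing are used in the weak sense. We write
\[
\psi(p):=6p\ln(e/p),\qquad 0<p\le1 .
\]
The function $\psi$ is increasing.

\section{Literature review}\label{sect:lit}
\underline{Location of mobile servers.}
For one server and queued demands, Berman, Larson and Chiu \cite{BLC} minimize the mean response time. Their optimal location differs in general from the median. For several servers, Batta and Berman \cite{BB} work with an approximation of the $M/G/k$ queue. If demands that find no free server are lost, the median is optimal \cite{CL}. These models have no queueing for loading and unloading. That feature is treated in \cite{LD}, for a fleet which is always busy.

\underline{Semi-open networks} model systems in which a job must seize one of $N$ resources before it enters a network; see the survey \cite{Roy}. Avi-Itzhak and Heyman \cite{AH} replace the network by a single station, whose rates are the throughputs of the closed network. Lavenberg \cite{Lav} found the stability condition. Matrix-geometric methods are developed in \cite{JH}. Closest to our work are Otten, Krenzler, Xie, Daduna and Kruse \cite{OKXDK}. They approximate backordering by lost sales and raise the arrival rate until the throughputs agree. We raise it further and obtain an inequality. We know of no earlier two-sided estimate of the backorder probability which is uniform over networks and travel time distributions.

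\underline{Bounds for multi-server queues.}
Comparison with the infinite-server queue is the usual source of lower bounds on the probability of delay. For upper bounds, Gamarnik and Goldberg \cite{GG} keep the servers busy with artificial jobs. Goldberg \cite{Gol} extends this method to the probability of delay in the Halfin--Whitt regime, with constants that depend on moments of the service time. Hong \cite{Hong} bounds the mean queue length uniformly in the load and the number of servers. These results allow renewal arrivals, but concern a single station.

\underline{Methods used here.}
We couple networks by attaching service times and routing decisions to the stations, as in \cite{AvdW,SY89}. Our auxiliary system is a network version of a queue with constant retrial rate. For a single station, Avrachenkov and Morozov \cite{AM} compare such a queue with a loss system that has an additional Poisson input, in order to prove stability. We use this device to bound the system \emph{without} retrials. Concavity of the closed network's throughput is due to Shanthikumar and Yao \cite{SY88}.

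\section{Problem description and classification}\label{sect:problem}
\underline{Problem setting.}
We keep the notation of \cite{LD}. Warehouses $j=2,\dots,J$ have fixed positions in the plane, and the center, station $1$, is to be placed at some $x\in\R^2$. Warehouse $j$ orders single truck loads according to a Poisson process of rate $D_j>0$. These processes are independent. Put $\lambda=\sum_jD_j$ and $\rho_j=D_j/\lambda$.

Free trucks wait at the center. An order takes a free truck, which is loaded, drives to the warehouse, is unloaded, and returns. An order that finds no free truck is \emph{backordered}. Returning trucks take the backorders in order of arrival. Trucks may have to queue both for loading and for unloading.

\underline{The optimization problem} is to find the smallest fleet, together with a location, such that at most a fraction $\eps$ of the orders is backordered in the long run.

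\underline{Classification.}
This is a location problem with mobile servers and a service level constraint. The following special case shows why an exact formula should not be expected.
\begin{exa}\label{ex:MGN}
Suppose that every station can serve all trucks in parallel. Then the system is an $M/G/N$ queue whose service time is a round trip, and the backorder probability is the probability of delay. This probability already differs between $M/M/N$ and $M/D/N$ at equal load \cite[Chapter 9]{Tijms}. Moving the center changes the whole distribution of the round trip, even if all travel times are deterministic.
\end{exa}

\section{Model and main results}\label{sect:model}
\subsection{Details of problem statement}\label{sect:details}
Our bounds do not use the star-like shape of the logistic network, so we describe a larger class.

\begin{defi}\label{def:net}
A \textbf{semi-open network} has $N\ge1$ trucks, a Poisson stream of orders of rate $\lambda$, and a finite set of stations. Each station is a dock or a lane.
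\begin{itemize}
\item A \textbf{dock} $i$ holding $n$ trucks completes services at exponential rate $\mu_i(n)$. The function $\mu_i$ is increasing and concave on $\N$, with $\mu_i(0)=0<\mu_i(1)$.
\item A \textbf{lane} $i$ is an infinite server. Its travel times are i.i.d.\ and strictly positive, with an arbitrary distribution of finite mean $\tau_i$.
\end{itemize}
Node $0$ is the pool of free trucks. Routing follows an irreducible stochastic matrix $r(\cdot,\cdot)$ on the stations and node $0$, with $r(0,0)=0$. A truck leaves the pool as soon as an order is waiting, and the order is complete when the truck returns. Arrivals, services, travel times and routing decisions are independent.

Let $\eta_i$ be the mean number of visits to station $i$ per trip. We assume that no dock is overloaded, that is, $\lambda\eta_i<\sup_n\mu_i(n)$.
\end{defi}

Start the system without orders, and let $Q(t)$ be the number of orders which are waiting or under way at time $t$. An order arriving at time $t$ is backordered if and only if $Q(t-)\ge N$. By Lemma \ref{lem:time}, the \textbf{backorder probability}
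\[
\alpha(N):=\lim_{t\to\infty}\Prob(Q(t)\ge N)
\]
exists. Since arrivals are Poisson, it is the long-run expected fraction of backordered demands.

\underline{Product form quantities.}
Let $\tau=\sum_{\text{lanes}}\eta_i\tau_i$ be the mean travel time per trip. Define normalization constants $G(k)$ by
\begin{equation}\label{eq:G}
\sum_{k\ge0}G(k)z^k=e^{\tau z}\prod_{\text{docks }i}\ \sum_{n\ge0}\frac{(\eta_iz)^n}{\mu_i(1)\cdots\mu_i(n)} .
\end{equation}
Then $TH(k)=G(k-1)/G(k)$, with $TH(0)=0$, is the number of trips per time unit made by $k$ trucks which are always busy. Put
\begin{equation}\label{eq:PB}
p_k=\frac{\lambda^kG(k)}{\sum_{l\ge0}\lambda^lG(l)},\qquad
P(N)=\sum_{k\ge N}p_k,\qquad
B(N,\Lambda)=\frac{\Lambda^NG(N)}{\sum_{k=0}^N\Lambda^kG(k)} .
\end{equation}
Here $(p_k)$ is the distribution of the number $X$ of trucks in use when the fleet is unlimited. The number $B(N,\Lambda)$ is the loss probability when orders arrive at rate $\Lambda$ and cannot be backordered. Finally, let
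\begin{equation}\label{eq:U}
U(N)=\inf_{\Lambda>\lambda}\ \frac{\Lambda}{\Lambda-\lambda}\,B(N,\Lambda).
\end{equation}

\underline{The logistic network.}
The center and the warehouses are docks with rates $\mu_j(n)=\mu_j\min(n,s_j)$, where $1\le s_j\le\infty$. There is one lane from the center to warehouse $j$ and one back. Both have mean travel time $d_j(x)$, and lanes of length zero are omitted. The shape of the travel time distributions may depend on $j$ and $x$ in any way.

The destinations of the orders are i.i.d.\ and do not affect loading. We may therefore draw the destination when a truck leaves the center. This gives a semi-open network with
\[
\eta_1=1,\qquad \eta_j=\rho_j,\qquad \tau(x)=2\sum_{j=2}^J\rho_jd_j(x).
\]
We indicate the location by writing $\alpha(N;x)$, $P(N;x)$, and so on. A \textbf{Weber point} $x^*$ is a minimizer of $\tau(x)$. We assume that one exists, as it does for Euclidean distances.

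\begin{opt}\label{opt:main}
For a given $\eps\in(0,1/2)$, determine
\[
N_{\rm opt}(\eps)=\min\{N\ge1:\ \alpha(N;x)\le\eps\ \text{ for some }x\in\R^2\}
\]
and a location at which this fleet suffices.
\end{opt}

\subsection{Main results and detailed analysis}\label{sect:main}
The first theorem is the basis of all that follows.

\begin{theorem}\label{thm:bounds}
For every semi-open network in the sense of Definition \ref{def:net},
\begin{equation}\label{eq:main}
P(N)\ \le\ \alpha(N)\ \le\ U(N)\ \le\ 6P(N)\ln\frac{e}{P(N)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:weber}
In the logistic network, a Weber point $x^*$ minimizes $P(N;\cdot)$ and $U(N;\cdot)$ for every $N\ge1$. Moreover, for every location $x$,
\[
\alpha(N;x^*)\ \le\ 6\,\alpha(N;x)\ln\frac{e}{\alpha(N;x)} .
\]
\end{theorem}

For the fleet size we use three numbers, all computed at the Weber point:
\begin{align*}
N_0&=\min\{N:\ TH(N;x^*)\ge\lambda\},\\
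N_L(\eps)&=\min\{N:\ P(N;x^*)\le\eps\},\\
N_U(\eps)&=\min\{N:\ U(N;x^*)\le\eps\}.
\end{align*}
The first is the fleet determined in \cite{LD}. With $N_0-1$ trucks, not even the mean demand can be met at any location. We therefore call $N-N_0+1$ the \textbf{reserve} of a fleet of size $N$. A relative error bound for the reserve is stronger than the same bound for $N$.

\begin{theorem}\label{thm:fleet}
Consider the logistic network and let $0<\eps<1/2$.\\
\textbf{(a)} At the Weber point, $N_U(\eps)$ trucks meet the target, and
$N_L(\eps)\le N_{\rm opt}(\eps)\le N_U(\eps)$.\\
\textbf{(b)} The reserve of this fleet satisfies
\[
N_U(\eps)-N_0+1\le\Big\lceil(1+\delta(\eps))\big(N_{\rm opt}(\eps)-N_0+1\big)\Big\rceil,
\qquad
\delta(\eps)=\frac{\ln\big(28+7\ln(1/\eps)\big)}{\ln\big(1/(2\eps)\big)} .
\]
\textbf{(c)} A center at $x$ needs at least $N_L(2\eps)+\lfloor\lambda(\tau(x)-\tau(x^*))\rfloor$ trucks to meet the target.
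\end{theorem}

The proofs are given in Appendix \ref{app:proofs}.

\begin{rem}\label{rem:main}
\textbf{(i)} The constant $6$ and the function $\delta$ do not depend on the number of warehouses, their positions, the utilization of the docks, or the travel time distributions. Infinite variance is allowed. We have $\delta(10^{-2})<1.05$, $\delta(10^{-3})<0.7$, and $\delta(\eps)\to0$ as $\eps\to0$.

\textbf{(ii)} The upper bound is nontrivial throughout the stability region $\lambda<TH(N)$ of \cite{Lav,OKXDK}. Indeed, the expression in \eqref{eq:U} is below $1$ exactly when $\Lambda(1-B(N,\Lambda))>\lambda$, and the left side tends to $TH(N)$ as $\Lambda\to\infty$. The rate at which equality holds is the adjusted rate of \cite{OKXDK}.

\textbf{(iii)} The whole distribution of the number of busy trucks is covered. By Lemma \ref{lem:coupling}, additional trucks can only decrease $Q(t)$. Hence, for $1\le k\le N$,
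\[
P(k)\le\lim_{t\to\infty}\Prob(Q(t)\ge k)\le\alpha(k)\le\psi(P(k)).
\]

\textbf{(iv)} For the $M/G/N$ queue with offered load $N-\beta\sqrt N$, the number $P(N)$ tends to the standard normal tail at $\beta$. Letting first $N\to\infty$ and then $\beta\to\infty$, we obtain $\ln\alpha=-(1/2+o(1))\beta^2$. For Poisson arrivals, the upper bound in \cite[Theorem 1]{Gol} has $1/(32(1+c^2))$ in place of $1/2$, where $c$ is the coefficient of variation of the service time.
\end{rem}

\subsection{Determining the number of trucks}\label{sect:alg}
The constants $G(k)$ are those of the closed network and can be computed by convolution, as in \cite{LD}. Every choice of $\Lambda$ in \eqref{eq:U} gives a valid bound, and one explicit choice suffices. Let
\[
f(N)=\E[N-X\mid X\le N],\qquad V(N)=e\,(1+f(N))\,B(N,\lambda).
\]
Thus $f(N)$ is the mean number of free trucks under lost sales. Lemma \ref{lem:analytic} shows that $\Lambda=\lambda(1+1/f(N))$ gives $U(N)\le V(N)$.

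\begin{alg}[Location and fleet for a target $\eps$]\label{alg:fleet}\mbox{}
\begin{enumerate}
\item Solve the Weber problem with weights $\rho_j$ and put $\tau=\tau(x^*)$.
\item Evaluate the right side of \eqref{eq:G} at $z=\lambda$. Each dock contributes the normalizing sum of an $M/M/s$ queue.
\item For $N=1,2,\dots$ compute $G(N)$, $P(N)$ and $V(N)$. Record the first $N$ with $P(N)\le\eps$, which is $N_L(\eps)$.
\item Stop at the first $N$ with $V(N)\le\eps$. Output $x^*$, this fleet size, and the lower bound $N_L(\eps)$.
\end{enumerate}
\end{alg}
The output meets the target. The proof of Theorem \ref{thm:fleet}(b) applies to this fleet as well as to $N_U(\eps)$.

\subsection{Discussion of the modeling assumptions}\label{sect:disc}
\underline{Concave service rates} are needed only for the last inequality in \eqref{eq:main}, and there they cannot be replaced by increasing rates. Take a single dock with $\mu(n)=\lambda$ for $1\le n\le N$ and $\mu(n)=2\lambda$ for $n>N$. Then $Q$ is a null recurrent random walk, so $\alpha(N)=1$, whereas $P(N)=2/(N+2)$.

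\underline{Exponential loading and unloading} are used in the coupling and in the product form. A station at which all trucks are served in parallel can be treated as a lane, and may then have general service times.

\underline{The long-run criterion} is conservative. For a system started without orders, Lemma \ref{lem:time} gives $\Prob(Q(t)\ge N)\le U(N)$ at every time $t$.

\underline{The logarithm} cannot be removed from the comparison of $U$ with $P$. For one single-server dock with fixed utilization $\varrho<1$, we have $\alpha(N)=P(N)=\varrho^N$, while $U(N)$ is of order $N\varrho^N$. We do not know whether it is needed in the comparison of $\alpha$ with $P$.

\section{Numerical example and discussion}\label{sect:num}
\subsection{Numerical example}
Let the center have one loading server with utilization $1/2$, and let the warehouses have ample unloading capacity. Suppose that, with the center at $x^*$, ten trucks are on average driving or being unloaded. Then $X$ is the sum of independent geometric and Poisson variables, and
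\[
p_k=2^{-k-1}e^{-10}\sum_{l=0}^k\frac{20^l}{l!} .
\]
One finds $N_0=11$, $P(20)\approx0.0133$, $P(21)\approx0.0075$ and $V(26)\approx0.0066$.

Thus $11$ trucks cover the mean demand. For a backorder probability of one percent, every location needs at least $21$ trucks, and $26$ suffice at the Weber point. These statements hold for all warehouse positions and travel time distributions with the given mean.

\subsection{Sensitivity analysis and robustness}
The bounds in \eqref{eq:main} depend only on $\lambda$, $N$ and the sequence $G$. This gives an approximate form of insensitivity.

\begin{cor}\label{cor:robust}
Let two semi-open networks have the same $\lambda$ and $N$, and backorder probabilities $\alpha$ and $\alpha'$. Then $\alpha\le\psi(\alpha')$ and $\alpha'\le\psi(\alpha)$ in each of the following cases.\\
\textbf{(a)} The networks have the same docks, the same mean numbers of visits to the docks, and the same mean travel time per trip.\\
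\textbf{(b)} The second network is the Avi-Itzhak--Heyman aggregate of the first, that is, a single dock which is visited once and has rates $TH(n)$.
\end{cor}
\begin{pf}
In both cases the two networks have the same sequence $G$. In case (b), the aggregate satisfies Definition \ref{def:net} by Theorem \ref{thm:known}(c) and the summability of $(p_k)$. Theorem \ref{thm:bounds} places both $\alpha$ and $\alpha'$ in $[P(N),\psi(P(N))]$, and $\psi$ is increasing.
\end{pf}

\subsection{Managerial insights}
\textbf{(1)} The location can be fixed from the demand shares alone. The guarantee of Theorem \ref{thm:weber} holds for all later choices of fleet size and of dock capacities that are not overloaded.

\textbf{(2)} A fleet with a guaranteed service level can be computed from mean travel times. Their distributions need not be estimated.

\textbf{(3)} Theorem \ref{thm:fleet}(c) limits the search for a better site. Every optimal location $x$ satisfies
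\[
\lambda(\tau(x)-\tau(x^*))<N_U(\eps)-N_L(2\eps)+1 .
\]
A simulation study can be confined to this region and to fleets between $N_L(\eps)$ and $N_U(\eps)$.

\section{Conclusion and directions of further research}\label{sect:concl}
Under Poisson demand and backordering, the separation of location and fleet size found in \cite{LD} persists up to an error which is bounded uniformly over all instances. The reason is that the backorder probability lies between two product form quantities that are close to each other.

We have not shown that the Weber point is exactly optimal, nor that it is optimal up to a constant factor. The latter would follow from an inequality $\alpha(N)\le cP(N)$ with an absolute constant $c$, which we leave open. Our bounds also concern how often orders are backordered and not how long they wait. Already for $N=1$ the mean wait depends on the second moment of the round trip, so it needs a bound of a different kind.

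\appendix
\section{Appendix}
\subsection{Prerequisites from queueing network theory}\label{app:pre}
\begin{theorem}\label{thm:known}
Consider the stations and the routing of Definition \ref{def:net}.\\
\textbf{(a)} \cite{BCMP,Bar,Kelly} With an unlimited fleet and an empty start, the number of trucks in use converges in distribution to $X$, where $\Prob(X=k)=p_k$.\\
\textbf{(b)} \cite{BCMP,Bar,Kelly} Let orders arrive at any Poisson rate $\Lambda>0$, and let them be lost when all $N$ trucks are in use. This \emph{loss network} has a stationary version in which all trucks are in use with probability $B(N,\Lambda)$.\\
\textbf{(c)} \cite{SY88} The function $TH$, with $TH(0)=0$, is increasing and concave on $\N$.
\end{theorem}
Parts (a) and (b) are the product form theorem with general service times at infinite servers. The loss network is a closed network in which the pool is an additional single server of rate $\Lambda$. Its stationary state includes the residual travel times. Part (c) concerns only the numbers $G(k)$, so the lanes may be taken exponential there.

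\subsection{Proofs}\label{app:proofs}
\underline{A common construction.}
We drive the stations by the following independent random elements, which are also independent of the order process $A(t)$.
\begin{itemize}
\item For every node $i$, including $0$, and every $k\ge1$, a mark $\varphi_{i,k}$ with distribution $r(i,\cdot)$. It is the destination of the $k$th truck leaving $i$.
\item For every lane $i$ and $k\ge1$, a travel time $\sigma_{i,k}>0$. It is used by the $k$th truck entering $i$.
\item For every dock $i$ and $k\ge1$, a Poisson point process $\Pi_{i,k}$ of unit intensity on $(0,\infty)^2$. It governs the $k$th departure from $i$.
\end{itemize}
A \emph{release process} is a right-continuous counting process $Y(t)$ with $Y(0)=0$, which counts the trips begun up to time $t$. It may depend on the past of the system it controls and on independent randomization.

Let $I_i(t)$ and $O_i(t)$ count the arrivals at and the departures from station $i$. They vanish for $t\le0$. For every station,
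\begin{equation}\label{eq:in}
I_i(t)=\#\{k\le Y(t):\varphi_{0,k}=i\}+\sum_{l\ne0}\#\{k\le O_l(t):\varphi_{l,k}=i\}.
\end{equation}
For a lane,
\begin{equation}\label{eq:lane}
O_i(t)=\#\{k\ge1:\ I_i(t-\sigma_{i,k})\ge k\}.
\end{equation}
A dock with $O_i(s-)=k-1$ has a departure at time $s$ if and only if $\Pi_{i,k}$ has a point $(s,u)$ with
\begin{equation}\label{eq:dock}
u\le\mu_i\big(I_i(s-)-k+1\big).
\end{equation}
The number of returns to the pool is
\[
R_Y(t)=\sum_{l\ne0}\#\{k\le O_l(t):\varphi_{l,k}=0\}.
\]
Each mark and travel time is independent of the past when it is used, and \eqref{eq:dock} produces the prescribed departure rate. The trucks therefore move as in Definition \ref{def:net}. In particular, bounded time intervals contain finitely many events almost surely.

The semi-open network corresponds to the release process defined by
\[
Y^*(t)=\min\{A(t),\,N+R_{Y^*}(t)\},\qquad\text{and}\qquad Q(t)=A(t)-R_{Y^*}(t).
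\]

\begin{lem}\label{lem:coupling}
Let $Y$ and $Y'$ be release processes, driven by the same random elements. The following hold almost surely.\\
\textbf{(a)} If $Y\le Y'$ on $[0,t)$, then $R_Y(t)\le R_{Y'}(t)$.\\
\textbf{(b)} If $Y\le\min\{A,\,N+R_Y\}$ at all times, then $Q\le A-R_Y$ at all times.
\end{lem}
\begin{pf}
(a) It suffices to show $O_i\le O_i'$ on $[0,t]$ for all stations. Suppose this fails, and let $s\le t$ be the first time with $O_i(s)>O_i'(s)$ for some $i$. By \eqref{eq:in}, we have $I_i\le I_i'$ on $[0,s)$.

If $i$ is a lane, then \eqref{eq:lane} and $\sigma_{i,k}>0$ give $O_i(s)\le O_i'(s)$, a contradiction.

If $i$ is a dock, its departures occur one at a time. Hence $O_i(s-)=O_i'(s-)=k-1$ for some $k$, and the first system has a departure at $s$. Since $\mu_i$ is increasing, the point of $\Pi_{i,k}$ which causes this departure satisfies \eqref{eq:dock} in the second system too. This is again a contradiction.

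(b) Suppose $t$ is the first time with $Y(t)>Y^*(t)$. By (a), $R_Y(t)\le R_{Y^*}(t)$. Therefore
\[
Y(t)\le\min\{A(t),N+R_Y(t)\}\le Y^*(t),
\]
which is impossible. Thus $Y\le Y^*$ at all times, and (a) gives $R_Y\le R_{Y^*}$.
\end{pf}

\underline{Dummy trips.}
We shall add dummy trips to the real trips just constructed. They use their own independent random elements, with the same routing probabilities and travel time distributions. At a dock with $n$ real and $n'$ dummy trucks, the dummies depart at total rate
\[
\mu_i(n+n')-\mu_i(n)\ \ge\ 0 .
\]
This convention has two consequences. The real trucks still obey \eqref{eq:in}--\eqref{eq:dock}. Real and dummy trucks together also move as in Definition \ref{def:net}, because the two rates add up to $\mu_i(n+n')$.

\begin{lem}\label{lem:time}
$Q(t)$ is stochastically increasing in $t$.
\end{lem}
\begin{pf}
Fix $s>0$. Start a semi-open network in an independent copy of its state at time $s$. Treat all orders initially present, whether waiting or under way, as dummies. Treat the new orders $A$ as real.

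The real releases satisfy $Y\le A$ and $Y-R_Y\le N$. Lemma \ref{lem:coupling}(b) gives $Q(t)\le A(t)-R_Y(t)$. The right side is at most the total number of orders present, which is distributed as $Q(s+t)$.
\end{pf}

\begin{lem}\label{lem:loss}
For every $\Lambda>\lambda$ and $T>0$,
\[
\frac1T\int_0^T\Prob(Q(t)\ge N)\,dt\ \le\ \frac{\Lambda}{\Lambda-\lambda}\,B(N,\Lambda).
\]
\end{lem}
\begin{pf}
We build an auxiliary system with the orders $A$ and an independent Poisson stream of \emph{signals} of rate $\Lambda-\lambda$. Let $K(t)$ be its number of trucks in use, real or dummy, and let $H(t)$ be its number of waiting orders. The rules are as follows.
\begin{itemize}
\item An order that finds $K<N$ starts a real trip. An order that finds $K=N$ waits.
\item A signal that finds $K<N$ starts a trip. If $H>0$, the trip is real and takes one waiting order. If $H=0$, it is a dummy trip.
\item A signal that finds $K=N$ is ignored. No trip starts at any other time.
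\end{itemize}
Thus every order and every signal starts a trip exactly when $K<N$. If we disregard the distinction between real and dummy trips, the trucks form the loss network with arrival rate $\Lambda$.

Start this network in the stationary state of Theorem \ref{thm:known}(b), with all initial trips dummies and $H(0)=0$. Then
\begin{equation}\label{eq:full}
\Prob(K(t)=N)=B(N,\Lambda)\qquad\text{for all }t\ge0 .
\end{equation}

Let $Y$ count the real releases. We have $A-Y=H\ge0$ and $Y-R_Y\le K\le N$. By Lemma \ref{lem:coupling}(b),
\[
Q\le A-R_Y\le H+K .
\]
Consequently,
\begin{equation}\label{eq:incl}
\Prob(Q(t)\ge N)\le\Prob(K(t)=N)+\Prob(K(t)<N,\ H(t)>0).
\end{equation}

The process $H$ increases by one at each order that finds $K=N$. It decreases by one at each signal that finds $K<N$ and $H>0$. Future orders and signals are independent of the past of the auxiliary system, so
\[
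0\le\E H(T)=\lambda\int_0^T\Prob(K(t)=N)\,dt-(\Lambda-\lambda)\int_0^T\Prob(K(t)<N,\ H(t)>0)\,dt .
\]
By \eqref{eq:full}, the time average of the last term in \eqref{eq:incl} is therefore at most $\lambda B(N,\Lambda)/(\Lambda-\lambda)$. Adding $B(N,\Lambda)$ proves the claim.
\end{pf}

\underline{The distribution of $X$.}
Put $\theta(k)=TH(k)/\lambda$, so that
\begin{equation}\label{eq:ratio}
\theta(0)=0,\qquad \theta(k)p_k=p_{k-1}\quad(k\ge1).
\end{equation}
Extend $\theta$ to $[0,\infty)$ by linear interpolation. It is increasing and concave by Theorem \ref{thm:known}(c). Since $(p_k)$ is summable, $\theta(k)>1$ for some $k$. Hence $X$ has a geometrically bounded tail and a finite mean, and $N_0$ is well defined.

\begin{lem}\label{lem:shape}
\textbf{(a)} For $k\ge1$,
\[
\frac{P(k-1)}{P(k)}=\E[\theta(X)\mid X\ge k]\ \ge\ \theta(k).
\]
The sequence $\ln P(k)$, $k\ge0$, is concave.\\
\textbf{(b)} If $k\in\N$ and $\theta(k)\le1$, then $P(k)\ge1/2$.
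\end{lem}
\begin{pf}
(a) Summing \eqref{eq:ratio} over all indices $l\ge k$ gives the identity. Since $\theta$ is increasing, the conditional expectation is at least $\theta(k)$ and is increasing in $k$.

(b) For $0\le j\le k-1$, the inequality of arithmetic and geometric means and the concavity of $\theta$ give
\[
\frac{p_{k-1-j}}{p_{k+j}}=\prod_{l=k-j}^{k+j}\theta(l)\le\theta(k)^{2j+1}\le1 .
\]
Summing $p_{k-1-j}\le p_{k+j}$ over $j$ yields $\Prob(X<k)\le\Prob(X\ge k)$.
\end{pf}

\begin{lem}\label{lem:analytic}
For every $N\ge1$, we have $U(N)\le\min\{1,V(N)\}\le\psi(P(N))$.
\end{lem}
\begin{pf}
Abbreviate
\[
P=P(N),\quad F=\Prob(X\le N),\quad f=f(N)>0,\quad m=\E X,\quad S=P/p_N>1 .
\]
Note that $B(N,\lambda)=p_N/F$.

\emph{Step 1: choice of $\Lambda$.}
Letting $\Lambda\to\infty$ in \eqref{eq:U} shows $U(N)\le1$. Now take $\Lambda=\lambda(1+1/f)$ and $w=\lambda/\Lambda$. By Jensen's inequality,
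\[
\sum_{k=0}^Np_kw^{N-k}\ \ge\ Fw^{f}\ \ge\ F/e .
\]
Since $B(N,\Lambda)$ is $p_N$ divided by this sum, $B(N,\Lambda)\le ep_N/F$. Also $\Lambda/(\Lambda-\lambda)=1+f$. Hence $U(N)\le V(N)$.

\emph{Step 2: the tail above $N$.}
We have $P(N+1)/P(N)=1-1/S$. Concavity of $\ln P(\cdot)$ gives $P(N+j)\le P\,(1-1/S)^j$ for $j\ge0$. Therefore
\begin{equation}\label{eq:over}
\E(X-N)^+=\sum_{j\ge1}P(N+j)\le P\,(S-1)=S\,P(N+1).
\end{equation}
It follows that
\[
F(1+f)=F+N-m+\E(X-N)^+\le N-m+S .
\]
With $u=(N-m)/S$, this gives
\begin{equation}\label{eq:V}
V(N)\le\frac{e\,p_N\,(N-m+S)}{F^2}=\frac{e\,P\,(u+1)}{F^2}.
\end{equation}

\emph{Step 3: we show that $u\le1+2\ln(1/P)$.}
We may assume $N>m$. By \eqref{eq:ratio} and Jensen's inequality,
\[
\theta(m)\ge\E\theta(X)=1 .
\]
By \eqref{eq:over}, $\E[X\mid X>N]\le N+S$. Monotonicity of $\theta$, Jensen's inequality and Lemma \ref{lem:shape}(a) then give
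\[
\theta(N+S)\ \ge\ \E[\theta(X)\mid X>N]=\frac{S}{S-1}\ \ge\ e^{1/S}.
\]
The function $\ln\theta$ is concave on $(0,\infty)$. Interpolating between these two estimates, we obtain
\[
\ln\theta(y)\ge\frac{y-m}{S\,(N-m+S)}\qquad\text{for } m\le y\le N+S .
\]
Now apply Lemma \ref{lem:shape}(a) again, and drop the nonnegative terms with $k\le m$:
\begin{align*}
\ln\frac1P&=\sum_{k=1}^N\ln\frac{P(k-1)}{P(k)}
\ \ge\ \sum_{m<k\le N}\frac{k-m}{S\,(N-m+S)}\\
&\ge\ \frac{(N-m)^2}{2S\,(N-m+S)}=\frac{u^2}{2(u+1)}\ \ge\ \frac{u-1}{2}.
\end{align*}

\emph{Step 4: the constant.}
Since $F\ge1-P$, Step 3 and \eqref{eq:V} give
\[
V(N)\le\frac{2e}{(1-P)^2}\,P\ln\frac eP .
\]
If $P\le0.045$, the first factor is less than $5.97$, so $V(N)\le\psi(P)$. If $P>0.045$, then $\psi(P)\ge\psi(0.045)>1$. In both cases $\min\{1,V(N)\}\le\psi(P)$.
\end{pf}

\begin{pf} (\underline{of Theorem \ref{thm:bounds}})
An unlimited fleet corresponds to the release process $Y'=A\ge Y^*$. Lemma \ref{lem:coupling}(a) gives $Q(t)\ge A(t)-R_A(t)$. By Theorem \ref{thm:known}(a), the right side converges in distribution to $X$. Hence $\alpha(N)\ge P(N)$.

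By Lemma \ref{lem:time}, the average in Lemma \ref{lem:loss} tends to $\alpha(N)$ as $T\to\infty$. Taking the infimum over $\Lambda$ gives $\alpha(N)\le U(N)$. The last inequality is Lemma \ref{lem:analytic}.
\end{pf}

\begin{pf} (\underline{of Theorem \ref{thm:weber}})
Put $\Delta=\lambda(\tau(x)-\tau(x^*))\ge0$. By \eqref{eq:G}, the variables $X$ for the two locations are related by
\begin{equation}\label{eq:shift}
X(x)\ \stackrel{d}{=}\ X(x^*)+Z ,
\end{equation}
where $Z$ is an independent Poisson variable with mean $\Delta$. Thus $P(N;x^*)\le P(N;x)$. Applying Theorem \ref{thm:bounds} at both locations gives
\[
\alpha(N;x^*)\le\psi(P(N;x^*))\le\psi(P(N;x))\le\psi(\alpha(N;x)).
\]

For $U$, we use that $TH(k)$ is decreasing in $\tau$, as shown in \cite{LD}. This also follows directly from \eqref{eq:G}: we have $\partial_\tau G(k)=G(k-1)$, and so $\partial_\tau\ln TH(k)=TH(k-1)-TH(k)\le0$. Since
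\[
\frac1{B(N,\Lambda)}=1+\sum_{j=1}^N\ \prod_{k=N-j+1}^{N}\frac{TH(k)}{\Lambda},
\]
both $B(N,\Lambda)$ and $U(N)$ are increasing in $\tau$.
\end{pf}

\begin{pf} (\underline{of Theorem \ref{thm:fleet}})
Quantities without a location refer to $x^*$. Since $P(N)\to0$, the numbers $N_L=N_L(\eps)$ and $N_U=N_U(\eps)$ are finite by \eqref{eq:main}.

(a) We have $\alpha(N_U;x^*)\le U(N_U)\le\eps$. Conversely, if $\alpha(N;x)\le\eps$ for some $x$, then $P(N)\le P(N;x)\le\eps$, and hence $N\ge N_L$.

(b) Let $k=N_0-1$. Then $\theta(k)<1$, so $P(k)\ge1/2$ by Lemma \ref{lem:shape}(b). In particular $N_L>k$. Put
\[
\ell=\ln(1/\eps),\qquad y=28+7\ell,\qquad j=\lceil\delta(\eps)(N_L-k)\rceil .
\]
Concavity of $\ln P(\cdot)$ gives
\[
\ln P(N_L+j)\le\ln P(N_L)-\frac{j}{N_L-k}\ln\frac{P(k)}{P(N_L)}
\le\ln\eps-\delta(\eps)\ln\frac1{2\eps}=\ln\frac{\eps}{y}.
\]
The tangent inequality $\ln y\le\ln42-1+y/42$ implies
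\[
6(1+\ell+\ln y)\le7\ell+4+6\ln42<y .
\]
Therefore
\[
\psi(P(N_L+j))\le\psi(\eps/y)=\frac{\eps}{y}\cdot6(1+\ell+\ln y)<\eps .
\]
Since $\eps<1$, Lemma \ref{lem:analytic} gives $U(N_L+j)\le V(N_L+j)<\eps$. Thus $N_U$ and the output of Algorithm \ref{alg:fleet} are both at most $N_L+j$. Finally, by (a),
\[
N_L+j-k=\lceil(1+\delta(\eps))(N_L-k)\rceil\le\lceil(1+\delta(\eps))(N_{\rm opt}(\eps)-k)\rceil .
\]

(c) The variable $Z$ in \eqref{eq:shift} satisfies $\Prob(Z\ge\lfloor\Delta\rfloor)\ge1/2$. This is trivial for $\Delta=0$. Otherwise it is Lemma \ref{lem:shape}(b) for the Poisson distribution, where $\theta(l)=l/\Delta$. If $\alpha(N;x)\le\eps$, then
\[
\eps\ \ge\ P(N;x)\ \ge\ \tfrac12\,\Prob\big(X(x^*)\ge N-\lfloor\Delta\rfloor\big).
\]
Since $2\eps<1$, it follows that $N-\lfloor\Delta\rfloor\ge N_L(2\eps)$.
\end{pf}

\end{document}
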